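\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[lem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\pdf}{\operatorname{pdf}}

\title{Purely Private Regression for Discrete-Time Survival Analysis\\ with Dimension-Free Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
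Discrete-time survival models are often fitted to medical records, so their coefficients must be published with care. Nguy\^{e}n and Hui proved that objective perturbation makes this regression $\eps$-differentially private. With $q$ time intervals and $d$ parameters, their noise has order $q\sqrt d/\eps$ in every coordinate. We remove both $q$ and $\sqrt d$ without relaxing the privacy definition. Our sampling algorithm is $\eps$-differentially private on all data sets. When the $n$ records follow the model, its output is close in total variation to objective perturbation with Gaussian noise of order at most $\log^2 n/\eps$ per coordinate and no regularization. The explanatory variables need only be bounded, and the censoring non-informative. Above an explicit sample size, the error matrix is at most $(1+o(1))H^{-1}/n+O(\log^3 n)H^{-2}/(n\eps)^2$, where $H$ is the Fisher information. Up to the logarithmic factor, this is minimax optimal for every linear combination of the parameters, even against approximately private algorithms that release only that combination. The algorithm is not known to run in polynomial time.
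\end{abstract}

\section{Introduction}

Survival analysis describes the time until an event, such as the death or relapse of a patient. In a discrete-time model, the follow-up period is cut into $q$ intervals. The hazard in each interval is then regressed on a baseline effect and on explanatory variables such as age or treatment. The fitted coefficients are useful to the public, but they are computed from confidential records. We consider a curator who holds $n$ such records and wishes to publish all $d$ coefficients under pure $\eps$-differential privacy.

Nguy\^{e}n and Hui~\cite{NH} solved this problem by extending the output and objective perturbation of Chaudhuri et al.~\cite{CMS}. Their objective perturbation adds a random linear term to a regularized negative log-likelihood. Each coordinate of this term has standard deviation of order at least $q\sqrt d/\eps$. The factor $q$ appears because one patient contributes up to $q$ logistic losses. The factor $\sqrt d$ comes from the multivariate Laplace distribution. Gaussian noise avoids the second factor, but it gives only approximate privacy~\cite{KST}, and for worst-case convex problems the gap between the two definitions is real~\cite{BST}.

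Both factors are costly. Let $H$ be the Fisher information of one record and $\lambda$ its smallest eigenvalue. To first order, and ignoring regularization, the noise of~\cite{NH} adds a covariance of order $q^2dH^{-2}/(n\eps)^2$ to the sampling covariance $H^{-1}/n$. This is negligible in all directions only when $n\lambda\gg q^2d/\eps^2$.

In this paper, we show that neither factor is needed when the model holds. Our starting point is the identity $e^{\|x\|^2/2}=\E e^{v^\top x}$ for a standard Gaussian vector $v$. When $x$ is a scaled gradient of the log-likelihood, the exponent $v^\top x$ is a sum over patients. We clip the terms of this sum and charge a penalty whenever a term comes near the clipping level. Clipping gives pure privacy. The penalty, together with the martingale structure of the residuals, ensures that clipping hardly changes the output distribution on typical data.

Our contributions are the following.
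\begin{itemize}
\item We give an $\eps$-differentially private algorithm that reproduces, in total variation, Gaussian objective perturbation with noise $O(\log^2 n/\eps)$ per coordinate (Theorems~\ref{thm:priv} and~\ref{thm:main}). It needs a known ball of constant radius containing the parameter, and $n\lambda\gg(d+\sqrt d/\eps)\log^4n$. Its error matrix is at most $(1+o(1))H^{-1}/n$ as soon as $n\lambda\gg(d+\eps^{-2})\log^4n$.
\item When $n\eps\lambda\gg d\log^4n$, we allow any parameter of norm at most $n$ and prove
\[
\E(\hat f-f^*)(\hat f-f^*)^\top\preceq(1+o(1))\frac{H^{-1}}n+C\log^3n\,\frac{H^{-2}}{n^2\eps^2}
\]
for the estimate $\hat f$ of the true parameter $f^*$ (Theorem~\ref{thm:two}). The constant $C$ is absolute. In particular, it does not depend on $q$, $d$ or the condition number of $H$.
\item We prove a lower bound that matches this up to the factor $\log^3n$ in every direction, whatever the shape of $H$ (Theorem~\ref{thm:lower}). In the minimax sense, publishing the whole model under pure privacy is therefore nearly as accurate as publishing one coefficient under approximate privacy.
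\end{itemize}
These gains have limits. Privacy holds for all data, but accuracy is proved under the model. Unlike the perturbation algorithms of~\cite{NH}, ours has no known polynomial-time implementation. Also, we trade $q\sqrt d$ for logarithms of $n$, so we claim no gain when $q$ and $d$ are both constants.

Section~\ref{sec:rel} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:main} presents the sampling approach and its guarantees. Section~\ref{sec:two} treats parameters of large norm, Section~\ref{sec:lower} proves the lower bounds, and Section~\ref{sec:conc} concludes.

\section{Related Work}\label{sec:rel}

After~\cite{NH}, the closest work on survival regression is that of Hung and Yu~\cite{HY} on the Cox model. They assume that all eigenvalues of the information are of order $1/d$. For a single curator under $(\eps,\delta)$-privacy, they obtain the squared-error rate $d^2/n+d^3/(n\eps)^2$, with polylogarithmic factors on both terms. Cai et al.~\cite{CWZ} give minimax rates, up to logarithms, for generalized linear models under $(\eps,\delta)$-privacy. Asi et al.~\cite{ADT} study the release of a single coefficient.

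Under pure privacy, near-optimal rates are known for linear regression with Gaussian covariates~\cite{AUZ,ABMT}. General losses can be handled by the $K$-norm gradient mechanism~\cite{RA} or by perturbing Lipschitz extensions~\cite{Lowy}. With Euclidean gradient bounds, both keep the factor $\sqrt d$ of Laplace noise. The aim of approximating a Gaussian release by a purely private mechanism also appears in~\cite{QGEM}, for covariance estimation from sub-Gaussian data. We make no sub-Gaussian or small-ball assumption on the standardized covariates, so rare indicator variables are allowed.

Several of our tools are borrowed. The algorithm is an instance of the exponential mechanism~\cite{MT}, as is the sampling approach of~\cite{NH}, which bounds the loss itself. Scores built from projections of the data were used for pure privacy in~\cite{HKM}. Averaging truncated projections over Gaussian directions is an idea of Catoni and Giulini~\cite{CG}. Lemma~\ref{lem:margin} applies the PAC-Bayesian margin argument of~\cite{LS} at several scales. The lower bounds use the coupling form of the private Le Cam and Assouad methods~\cite{ASZ}.

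\subsection{Differential Privacy}

\begin{definition}[Neighbors]
Two data sets of $n$ records are neighbors if one results from the other by replacing a single record.
\end{definition}

\begin{definition}[Differential privacy~\cite{DR}]
An algorithm $\A$ is $(\eps,\delta)$-differentially private if
$\Pr(\A(\D)\in S)\le e^\eps\Pr(\A(\D')\in S)+\delta$
for all neighbors $\D,\D'$ and all measurable sets $S$. When $\delta=0$, it is $\eps$-differentially private, or purely private.
\end{definition}

Throughout, $0<\eps\le1$, $n\ge3$ and $\Lambda=\log n$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|u\|_M^2=u^\top Mu$.

\subsection{Discrete-time Survival Analysis}

A record $\xi$ consists of a last observed interval $t\in\{1,\dots,q\}$, feature vectors $z_1,\dots,z_t\in\R^d$ with $\|z_s\|\le1$, and failure indicators $y_1,\dots,y_t$. We have $y_s=0$ for $s<t$, while $y_t=1$ for a failure and $y_t=0$ for a censored record.

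In~\cite{NH}, $z_s$ stacks a spline basis evaluated at time $s$ and the explanatory variables of the patient. After division by a public constant, this is a special case of our setting. We also allow explanatory variables that change over time. The case $q=1$ is logistic regression.

\section{Discrete-Time Regression Model}\label{sec:model}

\subsection{Logistic Hazards}

For $f\in\R^d$, define the hazard, the residual and the variance in interval $s$ by
\[
h_s(f)=\frac1{1+e^{-f^\top z_s}},\qquad r_s(f)=h_s(f)-y_s,\qquad \omega_s(f)=h_s(f)(1-h_s(f)).
\]
A record \emph{follows the model} with parameter $f^*$ if there is a filtration $(\F_s)$ such that $\{t\ge s\}$ and $z_s$ are $\F_{s-1}$-measurable, $y_s$ is $\F_s$-measurable, and
\[
\Pr(y_s=1\mid\F_{s-1})=h_s(f^*)\quad\text{on }\{t\ge s\}.
\]
This covers any censoring time that is independent of the failure time given the explanatory variables. In all accuracy statements, the records are i.i.d.\ and follow the model.

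We omit the argument $f$ when it equals $f^*$, and put $m_s=|r_s|$. The Fisher information is
\[
H=\E\sum_{s\le t}\omega_sz_sz_s^\top,\qquad\lambda=\lambda_{\min}(H)>0.
\]
Since $\tr H\le\E\sum_sh_s=\E\sum_sy_s\le1$, we have $H\preceq I$. The logarithms of $|r_s(f)|$ and $\omega_s(f)$ are $1$-Lipschitz in $f^\top z_s$. Hence, with $\Delta=f-f^*$,
\begin{equation}\label{eq:ratio}
\frac{|r_s(f)|}{m_s},\ \frac{\omega_s(f)}{\omega_s}\in\big[e^{-\|\Delta\|},e^{\|\Delta\|}\big].
\end{equation}
We also use the inequality $\omega_s\le m_s$.

\subsection{Likelihood and Objective Perturbation}

The negative log-likelihood of a record and its gradient are
\[
\ell(f;\xi)=\sum_{s\le t}\big[\log(1+e^{f^\top z_s})-y_sf^\top z_s\big],\qquad\nabla\ell(f;\xi)=\sum_{s\le t}r_s(f)z_s.
\]
Let $L(f)=\sum_{i=1}^n\ell(f;\xi_i)$, $\hat g=\nabla L(f^*)/n$ and $\hat H=\nabla^2L(f^*)/n$. The residuals at $f^*$ are martingale differences, so $\E\hat g=0$ and $\E\hat g\hat g^\top=H/n$.

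Our benchmark is Gaussian objective perturbation without regularization:
\begin{equation}\label{eq:gauss}
f^{\sf G}=\arg\min_f\,\{L(f)-b^\top f\},\qquad b\sim\N(0,\sigma^2I).
\end{equation}
We set $f^{\sf G}=0$ if there is no unique minimizer. This estimator serves only for comparison, and we make no privacy claim for it.

\section{Clipped Sampling Approach}\label{sec:main}

In this section, we are given a center $f_0$ and a radius $B\ge1$. For example, $f_0$ may describe a constant hazard $1/q$ with no effect of the explanatory variables.

\subsection{Proposed Algorithm}

Let $\clip_K$ be the projection of $\R$ onto $[-K,K]$. The absolute constant $A$ in Algorithm~\ref{alg:main} is fixed after Lemma~\ref{lem:margin}.

\begin{algorithm}[ht]
\caption{$\A_{\sf Clip}$: Clipped Sampling}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE Records $\xi_1,\dots,\xi_n$, privacy budget $\eps$, center $f_0$, radius $B$
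\ENSURE $\hat f$
\STATE $K\gets A\sqrt{\Lambda+\eps\Lambda^2}$, \ $\Gamma\gets40e^{3B}\Lambda$, \ $\sigma\gets36K\Gamma/\eps$, \ $\rho\gets4\sqrt d+K$
\STATE Define $T(v,f;\xi)=0$ if $\sum_{s\le t}|r_s(f)|>\Gamma$, and otherwise
\[
T(v,f;\xi)=\frac1\sigma\sum_{s\le t}\Big[\clip_K(v^\top z_s)\,r_s(f)-8K|r_s(f)|\,\one\{|v^\top z_s|>K/4\}\Big]
\]
\STATE Define $Z(f)=\E_{v\sim\N(0,I)}\big[\one\{\|v\|\le2\rho\}\exp\sum_{i}T(v,f;\xi_i)\big]$
\STATE Sample $\hat f$ from $\B=\{f:\|f-f_0\|\le2B\}$ with $\pdf(f)\propto1/Z(f)$
\end{algorithmic}
\end{algorithm}

Line 1 sets the noise level $\sigma$, which involves neither $q$ nor $d$. Line 2 defines a bounded substitute for $v^\top\nabla\ell(f;\xi)/\sigma$. Without the truncations and the penalty, Line 3 would give $Z(f)=\exp(\|\nabla L(f)\|^2/2\sigma^2)$. Line 4 would then make $\nabla L(\hat f)$ Gaussian up to a Jacobian factor, as in~\eqref{eq:gauss}. The algorithm does not need to know $H$ or $\lambda$.

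\subsection{Privacy Guarantee}

\begin{thm}\label{thm:priv}
For every $f_0$ and $B$, the algorithm $\A_{\sf Clip}$ satisfies $\eps$-differential privacy.
\end{thm}
\begin{proof}
For every record, $|T|\le9K\Gamma/\sigma=\eps/4$. Replacing a record therefore multiplies each $Z(f)$ by a factor in $[e^{-\eps/2},e^{\eps/2}]$. The same holds for $\int_\B Z(f)^{-1}df$, so the output density changes by a factor of at most $e^\eps$.
\end{proof}

\subsection{Accuracy Guarantee}

Throughout this subsection, we assume that $\|f^*-f_0\|\le B$ and
\begin{equation}\label{eq:alpha}
\alpha:=\frac{(d+\sqrt d/\eps)\Lambda^4}{n\lambda}\le c.
\end{equation}
The letter $C$ denotes constants that depend only on $B$ and $A$. The constant $c>0$ is chosen last and is small in terms of these. Condition~\eqref{eq:alpha} forces $n$ to be large, and it makes $d$, $1/\lambda$ and $4\rho$ at most $n$. Put
\[
\eta^2=\frac1{n\lambda}+\frac{\sigma^2}{(n\lambda)^2}.
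\]
Line 1 and~\eqref{eq:alpha} give
\begin{equation}\label{eq:sizes}
K\le C\Lambda,\qquad\rho\le C\sqrt d\,\Lambda,\qquad\sigma^2\le C\Big(\frac{\Lambda^3}{\eps^2}+\frac{\Lambda^4}\eps\Big),\qquad\sqrt d\,\Lambda^2\eta\le C\sqrt\alpha.
\end{equation}

A \emph{period} is a pair $(i,s)$ with $s\le t_i$. A sum without indices runs over all periods, and we then drop the indices of $z,r,m,\omega$. The \emph{mass} of a set of periods is the sum of $m$ over it. A set is \emph{negligible} if its mass is at most $Cn^{-20}$. Measuring periods by mass, instead of counting them, is what keeps $q$ out of the bounds.

We first prove two lemmas about the random data. The argument after them is deterministic, until we take expectations in Theorem~\ref{thm:main}.

\begin{lem}\label{lem:data}
With probability at least $1-n^{-25}$, the following hold.
\begin{enumerate}
\item[(i)] Every record has $\sum_sm_s\le40\Lambda$. In particular, $\sum m\le n^2$.
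\item[(ii)] We have
\[
\|\hat g\|_{H^{-1}}\le C\sqrt{\frac{d\Lambda}n},\quad
\|H^{-1/2}(\hat H-H)H^{-1/2}\|\le\frac{C\Lambda}{\sqrt{n\lambda}},\quad
\|(\hat H-H)H^{-1/2}\|\le C\Lambda\sqrt{\frac dn}.
\]
\item[(iii)] Outside a negligible set of periods, $|z^\top H^{-1}\hat g|\le C\sqrt{\Lambda/(n\lambda)}$.
\end{enumerate}
\end{lem}
\begin{proof}
Since $(1-h)e^h\le1$, the process $\prod_{u\le\min(s,t)}(1-y_u)e^{h_u}$ is a nonnegative supermartingale in $s$. Its maximal inequality gives $\Pr(\sum_{s<t}h_s>a)\le e^{-a}$. Hence
\begin{equation}\label{eq:tail}
\Pr\Big(\sum_{s\le t}m_s>1+a\Big)\le e^{-a},
\end{equation}
and (i) fails with probability at most $en^{-39}$.

We use the following consequence of the matrix Bernstein inequality~\cite[Theorem 1.6]{Tropp}. Let $X_1,\dots,X_n$ be i.i.d.\ matrices with at most $n$ rows and columns. Suppose that $\|X_i\|\le M$ and $\|\E X_iX_i^\top\|,\|\E X_i^\top X_i\|\le V$. Then, with probability at least $1-n^{-50}$, their average is within $C(\sqrt{V\Lambda/n}+M\Lambda/n)$ of its mean.

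Let $g_i$ and $H_i$ be the gradient and Hessian of $\ell(\cdot;\xi_i)$ at $f^*$, replaced by zero if record $i$ violates (i). Their norms are at most $40\Lambda$. By~\eqref{eq:tail}, this replacement changes each mean below by at most $n^{-30}$. Since $\E g_ig_i^\top\preceq H$ and $\E H_i\preceq H$, we may take
\[
\begin{array}{c|ccc}
X_i&H^{-1/2}g_i&H^{-1/2}H_iH^{-1/2}&H_iH^{-1/2}\\\hline
M&40\Lambda/\sqrt\lambda&40\Lambda/\lambda&40\Lambda/\sqrt\lambda\\
V&d&40\Lambda/\lambda&40\Lambda d
\end{array}
\]
The last entry uses $\tr(H^{-1}H_i^2)\le40\Lambda\tr(H^{-1}H_i)$. As $n\lambda\ge\Lambda^4$, this proves (ii).

For (iii), condition on record $i$ and fix one of its features $z$. The term $z^\top H^{-1}g_i/n$ has absolute value at most $40\Lambda/(n\lambda)$. For the other records, apply Bernstein's inequality with $M=40\Lambda/\lambda$ and $V=1/\lambda$. The bound in (iii), with the truncated gradients, thus fails for this period with probability at most $n^{-50}$. The expected total mass is at most $2n$, so the failing periods have expected mass at most $2n^{-49}$. Markov's inequality completes the proof.
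\end{proof}

The next lemma controls the part of the gradient that clipping discards. It holds uniformly over directions, yet it does not involve the dimension. Let
\[
\psi(a)=a-\clip_K(a),\qquad k(w)=\sum m\,\one\{|w^\top z|>K/2\}.
\]

\begin{lem}\label{lem:margin}
There is an absolute constant $C_0$, independent of $K\ge1$, such that with probability at least $1-n^{-25}$,
\[
-\sum\psi(w^\top z)\,r\le3Kk(w)+\frac{C_0\Lambda^3\|w\|^2}K\qquad\text{for all }\|w\|\le n.
\]
\end{lem}
\begin{proof}
Let $J=\lceil\log_2(2n)\rceil$. For $0\le l\le J$, put $\tau_l=2^lK$ and $\nu_l=\tau_l/(20\sqrt\Lambda)$. With $G\sim\N(0,I)$, define
\begin{align*}
P_l(w,z)&=\E_G\clip_{\tau_l}\big((w+\nu_lG)^\top z\big),\\
D_l(v,z)&=\E_G\clip_{2\tau_l}\big((v+\sqrt3\,\nu_lG)^\top z\big)-\clip_{\tau_l}(v^\top z).
\end{align*}
Since $\nu_{l+1}^2=\nu_l^2+3\nu_l^2$, we have $P_{l+1}(w,z)-P_l(w,z)=\E_GD_l(w+\nu_lG,z)$.

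We always have $|D_l|\le3\tau_l$. By the Gaussian tail bound,
\begin{align}
|P_l(w,z)-w^\top z|&\le\tau_ln^{-50}&&\text{if }|w^\top z|\le\tau_l/2,\label{eq:P}\\
|D_l(v,z)|&\le\tau_ln^{-50}&&\text{if }|v^\top z|\le\tau_l.\notag
\end{align}
Also $\Pr(\nu_l|G^\top z|>\tau_l/2)\le2n^{-50}$. Therefore
\begin{equation}\label{eq:D}
\E_GD_l(w+\nu_lG,z)^2\le9\tau_l^2\big(\one\{|w^\top z|>K/2\}+3n^{-50}\big).
\end{equation}

Let $\theta_l=K/(9J\tau_l^2)$, so that $\theta_l|D_l|\le1$, and set
\[
F_l(v)=-\theta_l\sum D_l(v,z)\,r-\theta_l^2\sum D_l(v,z)^2\omega.
\]
Each residual has conditional mean zero and conditional variance $\omega$, and $e^a\le1+a+a^2$ for $|a|\le1$. Hence $\E e^{F_l(v)}\le1$ for each fixed $v$. By Fubini's theorem and Markov's inequality, with probability at least $1-Jn^{-30}$ we have $\E_Ge^{F_l(\nu_lG)}\le n^{30}$ for all $l<J$. We work on this event and on the event $\sum m\le n^2$.

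For probability measures $\pi'$ and $\pi$, the Gibbs variational inequality states that $\E_{\pi'}F\le\mathrm{KL}(\pi'\|\pi)+\log\E_\pi e^F$. Take $\pi'=\N(w,\nu_l^2I)$ and $\pi=\N(0,\nu_l^2I)$. For every $w$, this gives
\[
\E_GF_l(w+\nu_lG)\le\frac{200\Lambda\|w\|^2}{\tau_l^2}+30\Lambda.
\]
Dividing by $\theta_l$ and using~\eqref{eq:D} and $\omega\le m$, we obtain
\begin{equation}\label{eq:level}
-\sum(P_{l+1}-P_l)(w,z)\,r\le\frac KJ\big(k(w)+3n^{-48}\big)+\frac{9J\Lambda}K\big(200\|w\|^2+30\tau_l^2\big).
\end{equation}

If $\|w\|\le K$, the left side of the lemma is zero. Otherwise, let $l_*\le J$ be the least index with $\tau_{l_*}\ge2\|w\|$. Then $\tau_l\le4\|w\|$ for $l\le l_*$. Write
\[
\psi(w^\top z)=\big(w^\top z-P_{l_*}\big)+\sum_{l<l_*}(P_{l+1}-P_l)+\big(P_0-\clip_K(w^\top z)\big).
\]
By~\eqref{eq:P}, the first term has absolute value at most $4\|w\|n^{-50}$. The last has absolute value at most $2K\one\{|w^\top z|>K/2\}+Kn^{-50}$. We bound the middle terms by~\eqref{eq:level}. The total is at most $3Kk(w)$ plus an absolute multiple of $J^2\Lambda\|w\|^2/K$. Here the terms with negative powers of $n$ are absorbed, because $K\le\|w\|\le\|w\|^2/K$.
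\end{proof}

We now fix $A$ by $A^2=\max\{12800,2C_0\}$. A data set is \emph{regular} if it satisfies the conclusions of Lemmas~\ref{lem:data} and~\ref{lem:margin}. This property does not depend on $f_0$. In the next three lemmas, the data set is regular.

We change variables from $f$ to $x(f)=\nabla L(f)/\sigma$. The linear approximation to $\Delta=f-f^*$ in the new variable is
\[
U(x)=H^{-1}(\sigma x/n-\hat g).
\]

\begin{lem}\label{lem:geom}
The map $f\mapsto x(f)$ is injective on $\B$ and has a nonsingular derivative. Moreover:
\begin{enumerate}
\item[(i)] The function $j(x(f))=-\log\det\nabla^2L(f)$ is $\vartheta$-Lipschitz on $x(\B)$, where $\vartheta\le C\alpha/\Lambda^2$.
\item[(ii)] Every $x$ with $\|x\|\le\rho$ equals $x(f)$ for some $f\in\B$ with $\|\Delta\|\le1/2$, and
\[
\|\Delta\|_H\le C\|U(x)\|_H\le C\sqrt{\lambda d}\,\Lambda\eta.
\]
\end{enumerate}
\end{lem}
\begin{proof}
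By~\eqref{eq:ratio} and Lemma~\ref{lem:data}(ii), we have $nH/C\preceq\nabla^2L\preceq CnH$ on $\B$. This proves the first assertion and gives
\[
\|f-f'\|_H\le\frac{C\sigma}{n\sqrt\lambda}\|x(f)-x(f')\|\qquad(f,f'\in\B).
\]
Let $M=\nabla^2L(f)$. The derivative of $\log\det\nabla^2L$ at $f$ in a direction $u$ has absolute value at most
\[
\sum\omega(f)\,|z^\top u|\,z^\top M^{-1}z\le\|u\|_M\Big(\sum\omega(f)(z^\top M^{-1}z)^2\Big)^{1/2}\le C\sqrt{d/\lambda}\,\|u\|_H.
\]
Here we used $\sum\omega(f)z^\top M^{-1}z=d$ and $z^\top M^{-1}z\le C/(n\lambda)$. Integrating along segments in $\B$ proves (i) with $\vartheta=C\sigma\sqrt d/(n\lambda)$.

For (ii), the bound on $U=U(x)$ follows from Lemma~\ref{lem:data}(ii) and~\eqref{eq:sizes}. In particular, $\|U\|_H\le C\sqrt{\alpha\lambda}$. On $\B$ we have
\begin{equation}\label{eq:radial}
(\nabla L(f)-\sigma x)^\top\Delta\ge n\|\Delta\|_H\big(\|\Delta\|_H/C-\|U\|_H\big).
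\end{equation}
The ellipsoid $\|\Delta\|_H\le\sqrt\lambda/2$ lies in $\{\|\Delta\|\le1/2\}\subset\B$, and the right side of~\eqref{eq:radial} is positive on its boundary. So the minimizer of $L(f)-\sigma x^\top f$ over this ellipsoid is interior and satisfies $x(f)=x$. At this point,~\eqref{eq:radial} gives $\|\Delta\|_H\le C\|U\|_H$.
\end{proof}

Next we define a set of typical values of $x$. Let $\gamma=\N(0,I)$. We use two standard forms of Gaussian concentration~\cite{Ledoux}:
\begin{itemize}
\item If $\gamma(S)\ge1/2$, then $\gamma\{x:\operatorname{dist}(x,S)>a\}\le e^{-a^2/2}$ for $a\ge0$.
\item If $F$ is $\vartheta$-Lipschitz, then $\E_\gamma e^{a(F-\E_\gamma F)}\le e^{a^2\vartheta^2/2}$ for $a\in\R$.
\end{itemize}
Extend $j$ to a $\vartheta$-Lipschitz function on $\R^d$, and put $\bar j=\E_\gamma j$. Let $\X_0$ be the set of $x$ such that $\|x\|\le4\sqrt d$, $|j(x)-\bar j|\le1$, and the periods with
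\[
\max\{|z^\top x|,\ \lambda|z^\top H^{-1}x|\}>K/16
\]
have mass at most $n^{-20}$. This set is compact. Both $z$ and $\lambda H^{-1}z$ have norm at most one, so under $\gamma$ the mean of that mass is at most $4n^2e^{-K^2/512}\le4n^{-23}$. Each of the three conditions thus fails with probability at most $1/8$, and $\gamma(\X_0)\ge1/2$. Define
\[
\X=\{x:\operatorname{dist}(x,\X_0)\le K/16\},\qquad\zeta(x)=\operatorname{dist}(x,\X).
\]
Every $x\in\X$ satisfies $\|x\|\le\rho$ and
\begin{equation}\label{eq:typical}
\max\{|z^\top x|,\ \lambda|z^\top H^{-1}x|\}\le K/8\quad\text{outside a negligible set.}
\end{equation}
Concentration gives $\gamma\{\zeta>a\}\le e^{-(a+K/16)^2/2}$ for $a\ge0$. Since $K/16\ge2$, integrating this tail yields
\begin{equation}\label{eq:iso}
\int_{\X^c}e^{\zeta^2/2+\zeta}\,d\gamma\le e^{-K^2/512}\Big(1+\int_0^\infty(1+a)e^{-a}da\Big)\le n^{-20}.
\end{equation}

On $\X$, the linear approximation is accurate.

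\begin{lem}\label{lem:lin}
Let $f\in\B$ with $x=x(f)\in\X$, and put $R=\Delta-U(x)$. Then
\[
\|R\|_H\le C\sqrt{\alpha\lambda}\,\eta,\qquad\|HR\|\le C\lambda d\Lambda^2\eta^2,
\]
and $|z^\top\Delta|\le C\Lambda\eta$ outside a negligible set.
\end{lem}
\begin{proof}
By Lemma~\ref{lem:geom}(ii) and~\eqref{eq:sizes}, the vectors $\Delta$, $U$ and $R$ have norm at most $C\sqrt\alpha$. By Lemma~\ref{lem:data}(iii) and~\eqref{eq:typical}, we have $|z^\top U|\le C\Lambda\eta$ outside a negligible set.

Taylor's formula gives $\sigma x/n=\hat g+\hat H\Delta+Q$, where $Q=n^{-1}\sum\omega\kappa z$ for scalars $|\kappa|\le C(z^\top\Delta)^2$. Thus
\begin{equation}\label{eq:R}
HR=-(\hat H-H)\Delta-Q.
\end{equation}
Put $W(u)=(n^{-1}\sum\omega(z^\top u)^4)^{1/2}$. Since $\hat H\preceq2H$, the Cauchy--Schwarz inequality gives
\[
\|Q\|_{H^{-1}}\le CW(\Delta)\le C\big(W(U)+W(R)\big).
\]
We have $W(R)\le C\|R\|\,\|R\|_H\le C\sqrt\alpha\,\|R\|_H$. We also have
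\[
W(U)\le C\Lambda\eta\|U\|_H+Cn^{-10}\|U\|^2\le C\Lambda\eta\|U\|_H.
\]
By~\eqref{eq:R} and Lemma~\ref{lem:data}(ii), it follows that
\[
\|R\|_H\le C\Lambda\eta\|U\|_H+C\sqrt\alpha\,\|R\|_H.
\]
We absorb the last term and obtain $\|R\|_H\le C\sqrt{\lambda d}\,\Lambda^2\eta^2\le C\sqrt{\alpha\lambda}\,\eta$. In particular $\|R\|\le\eta$, which gives the bound on $z^\top\Delta$.

Finally,~\eqref{eq:R} and the third bound of Lemma~\ref{lem:data}(ii) give
\[
\|HR\|\le C\Lambda\sqrt{d/n}\,\|\Delta\|_H+C\|\Delta\|_H^2.
\]
This is at most $C\lambda d\Lambda^2\eta^2$, because $n^{-1/2}\le\sqrt\lambda\,\eta$.
\end{proof}

We can now compare $Z$ with its unclipped value. We need a lower bound everywhere, but an upper bound only on $\X$.

\begin{lem}\label{lem:Z}
Let $f\in\B$ and $x=x(f)$. Then
\[
\log Z(f)\ge\tfrac12\|x\|^2-\tfrac12\zeta(x)^2-Cn^{-19}.
\]
If $x\in\X$, then also $\log Z(f)\le\frac12\|x\|^2+Cn^{-19}$.
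\end{lem}
\begin{proof}
By~\eqref{eq:ratio} and Lemma~\ref{lem:data}(i), no record exceeds the cap $\Gamma$ in Line 2. Hence $\sum_iT(v,f;\xi_i)=v^\top x-\Psi(v)$, where
\[
\sigma\Psi(v)=\sum\Big[\psi(v^\top z)\,r(f)+8K|r(f)|\,\one\{|v^\top z|>K/4\}\Big].
\]
For any $u\in\R^d$, the substitution $v=u+G$ gives
\begin{equation}\label{eq:shift}
Z(f)=e^{\|x\|^2/2-\|x-u\|^2/2}\ \E_{G\sim\gamma}\Big[\one\{\|u+G\|\le2\rho\}\,e^{G^\top(x-u)-\Psi(u+G)}\Big].
\end{equation}

\textbf{Lower bound.} Let $u$ be a point of $\X$ nearest to $x$, and restrict $G$ to the symmetric set $S=\X\cap(-\X)$. Then $\|u+G\|\le2\rho$. By~\eqref{eq:typical}, only a negligible set of periods contributes to $\Psi(u+G)$, so $|\Psi(u+G)|\le Cn^{-19}$. By symmetry and~\eqref{eq:iso},
\[
\E\big[\one_Se^{G^\top(x-u)}\big]=\E\big[\one_S\cosh(G^\top(x-u))\big]\ge1-2n^{-20}.
\]
Substituting in~\eqref{eq:shift} proves the lower bound.

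\textbf{Upper bound.} Let $x\in\X$ and take $u=x$. Fix $G$ such that $v=x+G$ has norm at most $2\rho$. Let $G'$ be a point of $\X$ nearest to $G$, and put $w=G-G'$. Then $\|w\|=\zeta(G)\le4\rho\le n$.

Since $v-w=x+G'$, we can apply~\eqref{eq:typical} and Lemma~\ref{lem:lin}. Outside a negligible set, they give
\[
|v^\top z-w^\top z|\le K/4,\qquad|z^\top\Delta|\le C\Lambda\eta.
\]
For such a period, there are two cases.

\textbf{Case 1:} $|w^\top z|\le K/2$. Then $\psi(v^\top z)=\psi(w^\top z)=0$, and the penalty is nonnegative.

\textbf{Case 2:} $|w^\top z|>K/2$. Then $|v^\top z|>K/4$. By~\eqref{eq:ratio} and $\|\Delta\|\le1/2$, the penalty is at least $4Km$, and $|r(f)-r|\le2|z^\top\Delta|m$. As $\psi$ is $1$-Lipschitz and $|\psi(v^\top z)|\le2\rho$,
\[
|\psi(v^\top z)r(f)-\psi(w^\top z)r|\le\tfrac14Km+C\rho\Lambda\eta\,m\le Km.
\]
The last step uses $\rho\Lambda\eta\le C\sqrt\alpha$, from~\eqref{eq:sizes}.

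In both cases, the period contributes at least $\psi(w^\top z)r+3Km\one\{|w^\top z|>K/2\}$ to $\sigma\Psi(v)$. The negligible set causes an error of at most $Cn^{-19}$. Lemma~\ref{lem:margin} now gives
\[
-\Psi(v)\le\frac{C_0\Lambda^3}{K\sigma}\|w\|^2+Cn^{-19}\le\tfrac12\zeta(G)^2+Cn^{-19},
\]
because $K\sigma=36K^2\Gamma/\eps\ge A^2\Lambda^3$. By~\eqref{eq:iso}, $\E e^{\zeta(G)^2/2}\le1+n^{-20}$. Substituting in~\eqref{eq:shift} proves the upper bound.
\end{proof}

These lemmas lead to our main result.

\begin{thm}\label{thm:main}
There are constants $c,C>0$, depending only on $B$, with the following property. Suppose that $\|f^*-f_0\|\le B$ and $\alpha=(d+\sqrt d/\eps)\log^4n/(n\lambda)\le c$. Let $\hat f$ be the output of Algorithm~\ref{alg:main}.
\begin{enumerate}
\item[(a)] With probability at least $1-n^{-20}$ over the data, the conditional laws of $\hat f$ and $f^{\sf G}$ are within total variation distance $C\alpha$. Here $f^{\sf G}$ is given by~\eqref{eq:gauss} with the noise level $\sigma\le C\log^2n/\eps$ of Line 1.
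\item[(b)] We have
\[
\E(\hat f-f^*)(\hat f-f^*)^\top\preceq\Big(1+C\sqrt\alpha+\frac{C\log^3n}{n\eps^2\lambda}\Big)\frac{H^{-1}}n.
\]
\end{enumerate}
\end{thm}
\begin{proof}
(a) Fix a regular data set. By the change of variables, the density of $x(\hat f)$ with respect to $\gamma$ is proportional to
\[
p(x)=e^{j(x)-\bar j}\,e^{\|x\|^2/2}/Z(f),\qquad x=x(f),\ f\in\B,
\]
and vanishes outside $x(\B)$. Recall that $\X\subset x(\B)$.

On $\X$, Lemma~\ref{lem:Z} gives $p=e^{j-\bar j}(1+O(n^{-19}))$. Everywhere, we have $j-\bar j\le1+\vartheta(K/16+\zeta)\le2+\zeta$. So Lemma~\ref{lem:Z} and~\eqref{eq:iso} give $\int_{\X^c}p\,d\gamma\le Cn^{-20}$. Gaussian concentration and Jensen's inequality give
\[
\|e^{j-\bar j}-1\|_{L^2(\gamma)}^2\le e^{2\vartheta^2}-1\le C\alpha^2.
\]
Since $\alpha\ge1/n$, it follows that $\int p\,d\gamma=1+O(\alpha)$. With $\tilde p=p\one_\X/\int p\,d\gamma$, we obtain
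\begin{equation}\label{eq:density}
\Pr(x(\hat f)\notin\X\mid\D)\le Cn^{-20},\qquad\|\tilde p-1\|_{L^2(\gamma)}\le C\alpha.
\end{equation}
In~\eqref{eq:gauss}, the vector $b/\sigma$ has law $\gamma$. When it lies in $\X$, its preimage under $x(\cdot)$ is $f^{\sf G}$, because $L$ is strictly convex. Thus~\eqref{eq:density} proves (a).

(b) Fix $a\in\R^d$ and put $\Sigma=H^{-1}/n+\sigma^2H^{-2}/n^2$. Let $\mathcal E$ be the event that the data set is regular and $x(\hat f)\in\X$.

An affine function $F$ satisfies $\|F\|_{L^4(\gamma)}^2\le\sqrt3\|F\|_{L^2(\gamma)}^2$. So~\eqref{eq:density} implies $\int F^2\tilde p\,d\gamma\le(1+C\alpha)\int F^2d\gamma$. We take $F=a^\top U$ and average over the data, using $\E\hat g\hat g^\top=H/n$. This gives
\begin{equation}\label{eq:U}
\E\big[\one_{\mathcal E}(a^\top U)^2\big]\le(1+C\alpha)\,a^\top\Sigma a.
\end{equation}
We have $\Sigma\preceq\lambda\eta^2H^{-1}$. On $\mathcal E$, Lemma~\ref{lem:lin} gives $(a^\top R)^2\le C\alpha\lambda\eta^2a^\top H^{-1}a$. The complement of $\mathcal E$ contributes at most $Cn^{-20}\|a\|^2$ to the squared error, and $\|a\|^2\le a^\top H^{-1}a$. By the triangle inequality in $L^2$,
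\[
\E\big(a^\top(\hat f-f^*)\big)^2\le(1+C\sqrt\alpha)\,\lambda\eta^2\,a^\top H^{-1}a.
\]
Finally,~\eqref{eq:sizes} gives $n\lambda\eta^2=1+\sigma^2/(n\lambda)\le1+C\alpha+C\Lambda^3/(n\eps^2\lambda)$.
\end{proof}

\section{Two-Stage Approach}\label{sec:two}

The constants of Theorem~\ref{thm:main} grow exponentially with $B$, and part (b) measures the cost of privacy by the smallest eigenvalue of $H$ alone. Both matter in survival models, where baseline coefficients can be large and spline bases can be badly conditioned. In this section, we remove both drawbacks at a larger sample size.

\subsection{Proposed Algorithm}

Algorithm~\ref{alg:two} spends half of the budget on finding a center. Lines 1 and 2 apply the $K$-norm gradient mechanism~\cite{RA} to a Lipschitz extension of the loss, of the kind used in~\cite{Lowy}. Line 3 runs Algorithm~\ref{alg:main} on the same records.

\begin{algorithm}[ht]
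\caption{$\A_{\sf Two}$: Two-Stage Sampling}\label{alg:two}
\begin{algorithmic}[1]
\REQUIRE Records $\xi_1,\dots,\xi_n$, privacy budget $\eps$
\ENSURE $\hat f$
\STATE $M\gets120\Lambda$, \ $\tilde L(f)=\sum_{i}\min_u\{\ell(u;\xi_i)+M\|f-u\|\}$
\STATE Sample $f_0$ from $\{\|f\|\le2n\}$ with $\pdf(f)\propto\exp\big(-\eps\|\nabla\tilde L(f)\|/(8M)\big)$
\STATE Output the result of Algorithm~\ref{alg:main} with budget $\eps/2$, center $f_0$ and $B=1$
\end{algorithmic}
\end{algorithm}

Each summand of $\tilde L$ is convex and $M$-Lipschitz. It is differentiable, since any of its subgradients at $f$ equals $\nabla\ell(u;\xi_i)$ at a minimizing $u$. Its gradient equals $\nabla\ell(f;\xi_i)$ wherever the latter has norm at most $M$, since $u=f$ is then a minimizer.

\subsection{Privacy and Accuracy Guarantees}

\begin{thm}\label{thm:two}
The algorithm $\A_{\sf Two}$ satisfies $\eps$-differential privacy. There are absolute constants $c,C>0$ such that, if $\|f^*\|\le n$ and $\bar\alpha:=d\log^4n/(n\eps\lambda)\le c$, then
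\[
\E(\hat f-f^*)(\hat f-f^*)^\top\preceq(1+C\sqrt{\bar\alpha})\,\frac{H^{-1}}n+C\log^3n\,\frac{H^{-2}}{n^2\eps^2}.
\]
\end{thm}
\begin{proof}
Replacing a record changes $\|\nabla\tilde L\|$ by at most $2M$, so Line 2 is $\eps/2$-differentially private. Privacy follows from Theorem~\ref{thm:priv} and composition.

For accuracy, we use the notation of Section~\ref{sec:main} with budget $\eps/2$ and $B=1$. Then $\alpha\le3\bar\alpha$. Fix a regular data set. By~\eqref{eq:ratio} and Lemma~\ref{lem:data}(i), we have $\nabla\tilde L=\nabla L$ on the unit ball around $f^*$.

Apply~\eqref{eq:radial} with center $f^*$ and $x=0$. It gives $\nabla L(f)^\top\Delta\ge n\lambda/C_1$ when $\|\Delta\|_H=\sqrt\lambda/2$, for an absolute constant $C_1$. Such $\Delta$ have norm at most $1/2$. By convexity of $\tilde L$ along rays from $f^*$,
\[
\|\nabla\tilde L(f)\|\ge n\lambda/C_1\qquad\text{whenever }\|f-f^*\|>1.
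\]
By Lemma~\ref{lem:geom}(ii), $\nabla L$ has a zero within distance $1/2$ of $f^*$. It is also $Cn$-Lipschitz on the unit ball around $f^*$. So $\|\nabla\tilde L\|\le n\lambda/(2C_1)$ on a ball of radius $\lambda/C$. Comparing volumes gives
\[
\Pr(\|f_0-f^*\|>1\mid\D)\le(Cn/\lambda)^d\exp\Big(-\frac{n\eps\lambda}{16C_1M}\Big)\le n^{-20}.
\]

Add the condition $\|f_0-f^*\|\le1$ to the event $\mathcal E$. The bounds~\eqref{eq:density} hold for every regular data set and every such center, so~\eqref{eq:U} remains valid. We always have $\|\hat f-f^*\|\le4n$, so the complement of $\mathcal E$ contributes at most $Cn^{-18}I$ to the error matrix. It remains to bound $a^\top R$ on $\mathcal E$.

\textbf{Case 1:} $\sigma^2\le n\lambda$. Then $\lambda\eta^2\le2/n$, and the first bound of Lemma~\ref{lem:lin} gives $(a^\top R)^2\le C\bar\alpha\,a^\top H^{-1}a/n$.

\textbf{Case 2:} $\sigma^2>n\lambda$. Then $\eta^2\le2\sigma^2/(n\lambda)^2$, and the second bound of Lemma~\ref{lem:lin} gives
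\[
\|HR\|\le C\,\frac{d\Lambda^2\sigma}{n\lambda}\cdot\frac\sigma n\le C\bar\alpha\,\frac\sigma n.
\]
Hence $(a^\top R)^2\le C\bar\alpha^2\sigma^2a^\top H^{-2}a/n^2$.

In both cases, $(a^\top R)^2\le C\bar\alpha\,a^\top\Sigma a$. Together with~\eqref{eq:U}, this bounds the error matrix by $(1+C\sqrt{\bar\alpha})\Sigma$. Now insert the bound on $\sigma^2$ from~\eqref{eq:sizes}. Its term $\Lambda^4/\eps$ contributes at most $C\bar\alpha H^{-1}/n$, which proves the theorem.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

In this section, we answer two questions. Can a single linear combination of the parameters be estimated much better than in Theorem~\ref{thm:two}? Can the sample size in Theorem~\ref{thm:main} be much reduced? Let $\mathcal P(H)$ be the set of record distributions that follow the model with $\|f^*\|\le1$ and have Fisher information exactly $H$.

\begin{thm}\label{thm:lower}
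Let $q\ge1$, $0\le\delta\le\eps\le1$, and $H\succ0$ with $\tr H\le1/6$.
\begin{enumerate}
\item[(a)] Suppose that $n\eps\lambda\ge1$. For every $a\in\R^d$ and every $(\eps,\delta)$-differentially private real-valued estimator $\hat u$,
\[
\sup_{\mathcal P(H)}\E(\hat u-a^\top f^*)^2\ge\max\Big\{\frac{a^\top H^{-1}a}{32n},\ \frac{a^\top H^{-2}a}{648n^2\eps^2}\Big\}.
\]
\item[(b)] If $H=\lambda I$, every $(\eps,\delta)$-differentially private estimator $\hat f$ satisfies
\[
\sup_{\mathcal P(H)}\E\|\hat f-f^*\|^2\ge\frac12\min\Big\{1,\ \max\Big\{\frac d{16n\lambda},\ \frac d{324(n\eps\lambda)^2}\Big\}\Big\}.
\]
\end{enumerate}
\end{thm}
\begin{proof}
Take any decomposition $H=\sum_lp_lu_lu_l^\top$ with unit vectors $u_l$ and $p_l>0$. Let $\omega(a)=e^a/(1+e^a)^2$. This function is even and exceeds $1/6$ on $[-1,1]$.

For $\|f\|\le1$, define a model $P_f$ with parameter $f$ in which every record ends after one interval. Its feature is $u_l$ with probability $p_l/\omega(f^\top u_l)\le6p_l$, and is zero otherwise. This is possible because $\sum_lp_l=\tr H\le1/6$. By construction, $P_f\in\mathcal P(H)$.

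Suppose that $f'^\top u_l=-f^\top u_l$ for $l$ in a set $S$, and $f'^\top u_l=f^\top u_l$ for the other $l$. The two models then have the same feature distribution, and
\[
\mathrm{TV}(P_f,P_{f'})\le3\sum_{l\in S}p_l|f^\top u_l|,\qquad\mathrm{KL}(P_f\|P_{f'})\le3\sum_{l\in S}p_l(f^\top u_l)^2.
\]
On neighboring data sets, the outputs of the estimator differ by at most $e^\eps-1+\delta\le3\eps$ in total variation. By coupling the records, and separately by Pinsker's inequality, the output laws under the two models are at total variation distance at most
\begin{equation}\label{eq:tv}
\min\Big\{9n\eps\sum_{l\in S}p_l|f^\top u_l|,\ \Big(\frac{3n}2\sum_{l\in S}p_l(f^\top u_l)^2\Big)^{1/2}\Big\}.
\end{equation}
Suppose that~\eqref{eq:tv} is at most $1/2$ and that a target takes the values $\pm\mu$ under the two models. Then the average of the two squared risks is at least $\mu^2/2$, because $(u-\mu)^2+(u+\mu)^2\ge2\mu^2$ for all $u$.

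(a) We may assume $a\ne0$, and we take $f'=-f$. First let $f=H^{-1}a/(4\sqrt n\,\|a\|_{H^{-1}})$, with any decomposition of $H$. Then $\|f\|\le1$, and the second entry of~\eqref{eq:tv} is $\sqrt{3/32}<1/2$. This gives the first bound.

Next let
\[
u_1=\frac{H^{-1}a}{\|H^{-1}a\|},\qquad p_1=\frac1{u_1^\top H^{-1}u_1},\qquad f=\frac{H^{-1}u_1}{18n\eps}.
\]
The matrix $H-p_1u_1u_1^\top$ is positive semidefinite by the Cauchy--Schwarz inequality, and it maps $f$ to zero. Its nonzero eigenvalues and their eigenvectors complete the decomposition, with $f^\top u_l=0$ for $l>1$. We have $\|f\|\le1$, and the first entry of~\eqref{eq:tv} equals $1/2$. Since $a^\top f=\|H^{-1}a\|/(18n\eps)$, this gives the second bound.

(b) Use the standard basis with $p_l=\lambda$, and draw $f$ uniformly from $\{\pm\theta\}^d$, where
\[
\theta=\min\Big\{\frac1{\sqrt d},\ \max\Big\{\frac1{4\sqrt{n\lambda}},\ \frac1{18n\eps\lambda}\Big\}\Big\}.
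\]
For two parameters that differ in one coordinate,~\eqref{eq:tv} is at most $1/2$. Each coordinate therefore has average squared risk at least $\theta^2/2$. Summing over the coordinates proves (b).
\end{proof}

Part (a) shows that Theorem~\ref{thm:two} is minimax optimal over $\mathcal P(H)$ in all directions at once, up to a factor $O(\log^3n)$ on the privacy term. The hardest feature distribution may depend on the direction, and a particular distribution may admit a smaller error. Part (b) shows that, when $H=\lambda I$, uniformly consistent estimation requires $n\lambda\gg d+\sqrt d/\eps$. Up to the factor $\log^4n$, this is the condition of Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conc}

We have shown that a discrete-time survival model can be published under pure differential privacy with the accuracy of Gaussian objective perturbation. The noise per coordinate depends neither on the number of time intervals nor on the number of parameters, and no regularization is needed. The resulting error is nearly minimax in every direction. Two questions remain open here: whether the factor $\log^3n$ can be removed from the matrix bound, and whether the same accuracy can be reached in polynomial time for arbitrary bounded features.

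\end{document}
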